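# The Cost of a Dimension in Classification: Sharper Oracle Inequalities for Finite Dimensional Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary classification by empirical minimization of the absolute loss over a space of dimension $D$ is studied. The hinge loss is also covered, provided $\mathbb P[Y=1|X]$ stays away from $0$ and $1$. The usual oracle inequalities have an estimation term of order $D/n$ under Massart's margin condition, and $(D/n)^{(1+q)/(2+q)}$ under Tsybakov's condition with exponent $q$. We replace these by $e^{-cn/D}$ and $(D/n)^{(1+q)/2}$, up to a remainder of order $De^{-cn/D}$.

This holds for ordinary samples when the leverage function of the space is $O(D)$. It holds for every space and every input distribution when the points to be labeled are drawn from a suitable density. We obtain a one-round, polynomial-time active learner that reaches three times the approximation error plus $\epsilon$. Its label count is optimal in the worst case, even among sequential methods, up to a constant factor and an additive $D\log D$. A convex penalty, which uses the input distribution but not the margin, adapts the dimension at a logarithmic price.

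We then compare projection with the Support Vector Machine (SVM), for uniform inputs on the circle and $\mathbb P[Y=1|X]$ away from $0$, $1/2$ and $1$. For Bayes classifiers of regularity $a\in(0,1]$, trigonometric projection attains the exact minimax rate $(\log n/n)^a$. If the regularity is exactly $a$, the SVM with a Sobolev kernel of integer order $\gamma$ has excess hinge loss at least of order $n^{-2\gamma a/(2\gamma+a)}$, whatever its regularization parameter.

## 1 Introduction.

### 1.1 The framework.

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, and let $Q$ be the law of $X$. Put
$$\eta(x)=\mathbb P[Y=1|X=x],\qquad m=|2\eta-1|,\qquad f^*=\operatorname{sign}(2\eta-1),$$
with $\operatorname{sign}(0)=1$. Thus $f^*$ is the Bayes classifier. The norm of $L_1(Q)$ is written $\|\cdot\|$.

For a real function $g$, let $\bar g$ be $g$ clipped to $[-1,1]$, and let $v(g)=|g-\bar g|$ be its overshoot. We use the absolute loss and the hinge loss:
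$$|y-g|=1-y\bar g+v(g),\qquad (1-yg)_+=1-y\bar g+v(g)\mathbf 1_{\{yg<0\}}.\tag{1}$$
Either one is denoted by $\ell$, and $L(g)=\mathbb E\ell(g(X),Y)-\mathbb E\ell(f^*(X),Y)$ is its excess risk. Set
$$s=1\ \text{ for the absolute loss},\qquad s=\operatorname{ess\,inf}\min(\eta,1-\eta)\ \text{ for the hinge loss}.$$
With $\mathcal E(g)=\int m|\bar g-f^*|\,dQ=L(\bar g)$, identity (1) and the Lipschitz property give
$$\mathcal E(g)+s\|v(g)\|\le L(g)\le\|g-f^*\|.\tag{2}$$
The excess classification error of $\operatorname{sign}(g)$ is at most $\mathcal E(g)$, and $\mathcal E(g)\le L(g)\wedge2$.

For $q\in[0,\infty]$ and $h\in(0,1/2]$, the *margin condition* is
$$Q(m<t)\le (t/h)^q\quad\text{for all } 0<t<h.\tag{M}$$
It is void for $q=0$. For $q=\infty$ it is Massart's condition, $m\ge h$ almost surely.

### 1.2 What does a dimension cost?

Zwald and Blanchard [1] proposed to regularize hinge loss minimization through the dimension $D$ of a linear model, in place of the Hilbert norm used by the SVM. Under Massart's condition they bounded the risk by the approximation error plus a multiple of $D\log n/(nh)$. They noted that their penalty requires $h$. They also noted that their comparison with the SVM involves only upper bounds, as neither minimax rates nor lower bounds for the SVM were available.

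A price of order $D/n$ is standard. Under (M), localization gives $(D/n)^{(1+q)/(2+q)}$ up to logarithms, and this order is optimal in the worst case over $Q$ [2–5]. That worst case puts most of the dimensions on a set which the sample rarely visits.

We show that the price is much lower once every dimension receives its share of the labels. By (2), the excess risk grows *linearly* as $g$ moves away from $f^*$, with local slope $m$. On a well-sampled linear space, the fluctuations of the empirical risk also grow linearly, with slope about $\sqrt{D/n}$. They therefore matter only where $m$ is below that level.

Section 2 gives the oracle inequality, a lower bound and a penalty that does not involve the margin. Section 3 determines the rates of projection and of the SVM in the Fourier example of [1]. Section 4 gives an active learning algorithm for unknown $Q$, and Section 5 discusses related work. Proofs are in the appendix.

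## 2 Finite dimensional projection with a sampling density.

### 2.1 The estimator.

Let $S\subset L_1(Q)$ have dimension $D$, and let $p$ be a probability density with respect to $Q$. We draw $X_1,\dots,X_n$ independently from $p\,dQ$ and label them independently according to $\eta$. The case $p=1$ is ordinary sampling. The estimator is any minimizer
$$\widehat f\in\arg\min_{g\in S}R_n(g),\qquad R_n(g)=\frac1n\sum_{i=1}^n\frac{\ell(g(X_i),Y_i)}{p(X_i)}.\tag{3}$$
This is a linear program. For $p=1$ and the hinge loss, it is the fixed-dimension estimator of [1].

Call $p$ *$K$-admissible for $S$* if there is a measurable kernel $\Pi$ such that, for all $g\in S$ and almost everywhere,
$$g(x')=p(x')\int\Pi(x,x')g(x)\,dQ(x),\qquad|\Pi|\le K,\qquad\int\Pi(x,x')^2p(x')\,dQ(x')\le K.\tag{4}$$
The following facts are checked in Appendix A.1.

- **(D1)** Suppose $S$ has an $L_2(Q)$-orthonormal basis $(\Psi_j)$ whose *leverage function* $\sum_j\Psi_j^2$ is at most $K$. Then $p=1$ is $K$-admissible. For trigonometric polynomials and uniform $Q$, one has $K=D$.
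- **(D2)** For every $S$ and $Q$ there is a $D$-admissible density, the *Lewis density* [6]. It does not depend on $\eta$.
- **(D3)** If $p$ is $K$-admissible and $p'\ge p/c$ is a density, then $p'$ is $cK$-admissible.

### 2.2 Main result.

Write $A(S)=\inf_{g\in S}L(g)$ for the approximation error.

**Theorem 1.** *Assume that $s>0$, that $p$ is $K$-admissible for $S$, and that $n\ge K$. Put $\tau=\sqrt{K/n}$. For every $\theta\in(0,1)$,*
$$(1-\theta)\,\mathbb E\big[L(\widehat f)\wedge2\big]\le(1+\theta)A(S)+8\tau\int e^{-\theta^2m^2/(16\tau^2)}dQ+\frac{20K\tau}{s}\,e^{-\theta^2s^2/(16\tau^2)}.\tag{5}$$

In the following comments, $\theta=1/2$.

- Under Massart's condition the estimation error is exponentially small in $n/K$. For finite $q$, the integral in (5) equals $\int_0^\infty e^{-u}Q(m<8\tau\sqrt u)\,du$, which is at most $\Gamma(1+q/2)(8\tau/h)^q$. The middle term is then $O((K/n)^{(1+q)/2})$, with no logarithm. No smoothness of $\eta$ is assumed.

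- Take the absolute loss and the Lewis density. For every $S$, every $Q$ and $\epsilon\le1/2$, the expected excess classification error is at most $3A(S)+\epsilon$ with
$$n=O\Big(\frac D{h^2}\log\frac1\epsilon+D\log D\Big)\ \ (q=\infty),\qquad n=O_{q,h}\Big(D\epsilon^{-\frac2{1+q}}+D\log D\Big)\ \ (q<\infty).\tag{6}$$

- The condition $s>0$ cannot be dropped for the hinge loss. Noiseless halfplanes on a finite subset of a circle have zero hinge approximation error with $D=3$, yet require order $1/\epsilon$ labels [7]. The approximation error of the absolute loss can be larger than that of the hinge loss. By (2), it is still at most the $L_1$ distance from $f^*$ to $S$, which is the bound from which rates are derived in [1].

The first terms in (6) cannot be improved by choosing queries sequentially. For $q=\infty$ this refers to the range $\epsilon\le h^2/16$.

**Theorem 2.** *Let $n\ge D\ge2$ and fix $q,h$. There are a marginal $Q$ and a space $S$ of dimension at most $D$ with the following property. For every procedure that knows $Q$ and requests $n$ labels sequentially, there is an $\eta$ satisfying (M), with $f^*\in S$, for which the expected excess classification error is at least*
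$$\frac h4e^{-3nh^2/D}\ \ (q=\infty),\qquad c_{q,h}\Big(\frac Dn\Big)^{\frac{1+q}2}\ \ (q<\infty).$$

### 2.3 Adaptation to the margin.

An oracle inequality containing a penalty proportional to $D/n$ would lose what Theorem 1 gains. We penalize the distances to the successive models instead.

Let $\{0\}=S_0\subset S_1\subset\dots\subset S_J$ be finite dimensional, and let $p$ be $K_j$-admissible for $S_j$, for each $j\ge1$. Put $e_j(g)=\inf_{f\in S_j}\|g-f\|$ and
$$t_j=16\sqrt{\frac{K_j\log n}n},\qquad T_l=\sum_{j=1}^{l}t_j,\qquad\Omega(g)=\sum_{j=1}^Jt_j\,e_{j-1}(g).$$
Let $\widehat f_\Omega$ minimize the convex function $R_n+\Omega$ over $S_J$.

**Theorem 3.** *If $n\ge3$ and $4T_J\le s$, then for every $g\in S_J$ and $0\le l\le J$,*
$$\mathbb E\big[L(\widehat f_\Omega)\wedge2\big]\le3L(g)+4\sum_{j>l}t_je_{j-1}(g)+2\int(4T_l-m)_+\,dQ+\frac2{n^3}.\tag{7}$$

For $g\in S_l$ the sum vanishes, and under Massart's condition the integral vanishes as soon as $4T_l\le h$. With the absolute loss, the procedure uses $Q$ but no information about $\eta$. It applies to arbitrary nested spaces: by (D3), the average of their Lewis densities gives $K_j=J\dim S_j$.

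## 3 Comparison with the risk of the SVM.

### 3.1 The Fourier setting.

In this section $Q$ is uniform on the torus $\mathbb R^d/\mathbb Z^d$, and sampling is ordinary. Let $\mathcal T_N$ be the space of trigonometric polynomials of degree at most $N$ in each variable, so that $K=D=(2N+1)^d$. We measure the regularity of $f^*$ by
$$\omega(t)=Q\{x:f^*(x+t)\ne f^*(x)\}.$$
For $a\in(0,1]$ and $R\ge2d$, let $\mathcal P$ be the class of distributions that satisfy (M) and $\omega(t)\le R|t|_\infty^a$ for all $t$.

When $d=1$, let $(\beta_j)_{j\in\mathbb Z}$ be the Fourier coefficients of $f^*$. Since $f^*$ takes the values $\pm1$, Parseval's identity gives
$$\omega(t)=\sum_j|\beta_j|^2\sin^2(\pi jt).\tag{8}$$
Hence the assumption $|\beta_j|=O(|j|^{-\alpha})$ of [1], with $1/2<\alpha\le1$, implies ours with $a=2\alpha-1$ and some $R$.

Still for $d=1$, let $\gamma\ge1$ be an integer and consider the kernel
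$$k(x,y)=1+2\sum_{j\ge1}(2\pi j)^{-2\gamma}\cos(2\pi j(x-y)).$$
Its Hilbert space $\mathcal H$ has the Sobolev norm $\|g\|_{\mathcal H}^2=(\int g)^2+\int(g^{(\gamma)})^2$. The SVM $\widehat g_\Lambda$ minimizes $R_n(g)+\Lambda\|g\|_{\mathcal H}^2$ over $\mathcal H$, with the hinge loss.

### 3.2 Rate comparison.

Put $b=a/d$ and $\rho=\log n/n$. Let $r=b$ if $b\le1/2$ or $q=\infty$, and $r=b(1+q)/(2b+q)$ otherwise. Constants may depend on all fixed parameters, but not on $n$.

**Theorem 4.** *The following hold for $n$ large enough.*

*(i) Let $q=\infty$, and use either loss with $s$ bounded below by a positive constant. There is a choice $D\asymp n/\log n$, independent of $a$ and $R$, for which $\mathbb E[L(\widehat f)\wedge2]\le C\rho^b$ on $\mathcal P$.*

*(ii) Use the absolute loss, $S_j=\mathcal T_{2^j}$, and the largest $J$ with $4T_J\le1$. This estimator depends on none of $a,R,q,h$. It satisfies $\mathbb E[L(\widehat f_\Omega)\wedge2]\le C\rho^r$ on $\mathcal P$, with an extra factor $\log n$ when $b=1/2$ and $q<\infty$.*

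*(iii) Every classifier based on an ordinary sample has expected excess classification error at least $c\max(\rho^b,n^{-r})$ for some distribution in $\mathcal P$ with $1/4\le\eta\le3/4$.*

Thus the minimax rate is attained exactly, logarithm included, if $q=\infty$ or $b<1/2$. In the other cases it is attained up to logarithms.

**Theorem 5.** *Let $d=1$ and let $\gamma\ge1$ be an integer. Use the hinge loss. Fix any distribution with $m\ge h>0$, $s>0$ and $\omega(t)\asymp|t|^a$ as $t\to0$. With probability tending to one,*
$$\inf_{\Lambda>0}L(\widehat g_\Lambda)\ge c\,n^{-\frac{2\gamma a}{2\gamma+a}}.$$
*The exponent is exact: $\mathbb EL(\widehat g_{\Lambda_n})\le C\rho^{2\gamma a/(2\gamma+a)}$ for a suitable sequence $\Lambda_n$.*

On each such distribution, projection beats the SVM in excess hinge loss by a power of $n$. This remains true if $\Lambda$ is tuned with knowledge of the true risk.

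For example, a nonconstant $f^*$ with finitely many jumps has $a=1$. The rate stated in [1] for projection is then $n^{-1/3}$, up to a logarithm. Theorem 4 gives $\log n/n$, whereas the best SVM has rate $n^{-2\gamma/(2\gamma+1)}$ up to logarithms.

The reason is that a quadratic penalty is negligible at small amplitudes. The SVM therefore always fits a little noise at frequencies of order $n$. Projection excludes those frequencies, and by Theorem 1 it pays almost nothing for the others.

## 4 An active learning algorithm for an unknown marginal.

Let $S\subset L_1(Q)$ be fixed, with dimension at most $D$. It may, for instance, come from kernel principal component analysis on a separate unlabeled sample. We are given a pool of $n'$ independent copies of $(X,Y)$ with hidden labels. Each pool point has only one label.

1. Evaluate a basis of $S$ on the pool. For the uniform distribution on the pool, compute a density $p$ that is at least half the Lewis density. This takes polynomial time [8].
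2. Draw $n$ pool indices independently according to $p$, and request their labels.
3. Solve (3) with the absolute loss, and output $\operatorname{sign}(\widehat f)$.

**Corollary 1.** *For every distribution of $(X,Y)$ and every $n\ge2D$, with $\tau^2=2D/n$,*
$$\mathbb E\,\mathcal E(\widehat f)\le3A(S)+16\tau\int e^{-m^2/(64\tau^2)}dQ+80D\tau e^{-1/(64\tau^2)}+C\sqrt{D/n'},$$
*where $C$ is universal and $A(S)$ refers to the absolute loss.*

The label counts (6) are therefore achieved in one round and in polynomial time, from $O(D/\epsilon^2)$ unlabeled points.

## 5 Conclusion and discussion.

### 5.1 Summary of the results.

Under Massart's condition, a well-sampled model has negligible estimation error until its dimension reaches order $n/\log n$. In the Fourier example of [1], with noisy labels, this makes projection minimax. It also confirms there the advantage over Tikhonov regularization suggested in [1], in terms of the hinge risks themselves.

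### 5.2 Relation to other work.

*Active learning.* Hanneke and Yang [9] analyze active learning with surrogate losses when the minimizer of the surrogate risk belongs to the model. They leave open the general case, with bounds in terms of the approximation error. Corollary 1 answers this for linear spaces and the absolute loss, with no disagreement coefficient.

When $f^*\in S$ exactly, the sign-valued elements of $S$ have star number at most $D$. The counts (6) then follow up to logarithms from [10], by a sequential method with no guarantee on running time.

*Lewis densities.* Their combination with symmetrization and contraction goes back to Talagrand [11]; see also [8]. They were used for active $\ell_1$ regression in [12, 13], and for hinge loss coresets in [14]. These works control the error relative to the *total* risk, which with noisy labels gives an excess of order $\sqrt{D/n}$ up to logarithms.

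Their uniform deviation bounds are the closest precedent for Appendix A. Here the deviations are compared with the *excess* risk, and this is done separately at each point $x$. That yields the dependence on the margin in (5) without a logarithm.

*Fast rates.* The exponent $(1+q)/2$ is familiar for plug-in rules with smooth $\eta$ and regular $Q$ [15]. Exponential rates for the classification error of the SVM are known when the model contains a Bayes-optimal classifier with small enough hinge risk [16]. Exact recovery by $L_1$ fitting under corruptions is known as Logan's phenomenon [17]; see [18] for Massart noise. Theorem 1 allows an arbitrary approximation error and an arbitrary margin.

*Penalties and the SVM.* Earlier margin-adaptive penalties include [19, 20]. Dyadic trees attain $(\log n/n)^{1/d}$ for box-counting boundaries [21]. The SVM bound used in [1] comes from [22].

### 5.3 Limitations and open questions.

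Theorem 5 concerns the excess hinge loss of the unclipped SVM, which is the criterion used in [1]. It gives no lower bound for the classification error of the SVM or for its clipped version. The dimension in Theorem 4(i) is set directly, not by the linear penalty of [1]. We do not know whether another polynomial-time design can remove the term $D\log D$ from (6).

# Appendix

Minimizers are chosen measurably. The $\varepsilon_i$ are independent uniform signs, independent of the data.

## A Oracle inequalities.

### A.1 Admissible densities.

For (D1), take $\Pi(x,x')=\sum_j\Psi_j(x)\Psi_j(x')$.

For (D2), we use Lewis' theorem [6]: the space $S$ has a basis $g_1,\dots,g_D$ such that $p=(\sum_jg_j^2)^{1/2}$ satisfies $\int g_ig_j/p\,dQ=\delta_{ij}/D$, with the convention $0/0=0$. Taking the trace shows that $p$ is a density. Put
$$\Pi(x,x')=D\sum_j\frac{g_j(x)g_j(x')}{p(x)p(x')}.$$
The Cauchy–Schwarz inequality gives $|\Pi|\le D$. The orthogonality relations give the other two properties in (4).

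For (D3), multiply $\Pi(x,x')$ by $p(x')/p'(x')$.

### A.2 Two lemmas.

Fix a function $g_0$ and put
$$\nu(g)=\mathbb E[R_n(g)-R_n(g_0)]-[R_n(g)-R_n(g_0)],\qquad\mathcal R(\Delta)=\frac1n\sum_i\varepsilon_i\frac{\Delta(X_i)}{p(X_i)}.$$
The first lemma combines symmetrization with the offset form of the contraction principle [23].

**Lemma 6.** *Let $G$ be a class of functions with $|g-g_0|\le C_Gp$ for all $g\in G$ and some constant $C_G$. Let $\Phi:G\to\mathbb R$ be bounded and nonrandom. Then*
$$\mathbb E\sup_{g\in G}\,[\nu(g)-\Phi(g)]\le\mathbb E\sup_{g\in G}\,[2\mathcal R(g-g_0)-\Phi(g)].$$

*Proof.* Let $z_i(g)=(g-g_0)(X_i)/p(X_i)$. The $i$-th summand of $n(R_n(g)-R_n(g_0))$ is $\psi_i(z_i(g))$, where $\psi_i$ is 1-Lipschitz and depends only on $(X_i,Y_i)$. Introduce an independent copy of the sample, symmetrize, and assign $\Phi/2$ to each copy. This bounds the left side by
$$\mathbb E\sup_G\Big[\frac2n\sum_i\varepsilon_i\psi_i(z_i(g))-\Phi(g)\Big].$$
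For bounded $F,z$ and 1-Lipschitz $\psi$,
$$\mathbb E_\varepsilon\sup_g[F(g)+\varepsilon\psi(z(g))]\le\tfrac12\sup_{g,g'}\big[F(g)+F(g')+|z(g)-z(g')|\big]=\mathbb E_\varepsilon\sup_g[F(g)+\varepsilon z(g)].$$
Applying this to one index at a time removes the $\psi_i$. □

If $p$ is $K$-admissible for $S$, define $Z(x)=\frac1n\sum_i\varepsilon_i\Pi(x,X_i)$. By (4), every $\Delta\in S$ satisfies
$$\mathcal R(\Delta)=\int Z\Delta\,dQ,\qquad|\Delta|\le Kp\,\|\Delta\|.\tag{9}$$

**Lemma 7.** *If $\tau^2=K/n\le1$, then $\mathbb E(|Z(x)|-t)_+\le2\tau e^{-t^2/(4\tau^2)}$ for all $t\in[0,1]$.*

*Proof.* We have $\cosh u\le1+u^2$ for $|u|\le1$. So for $0<\lambda\le\tau^{-2}$, (4) gives
$$\mathbb Ee^{\pm\lambda Z(x)}\le(1+\lambda^2K/n^2)^n\le e^{\lambda^2\tau^2}.$$
Since $u_+\le e^{\lambda u-1}/\lambda$,
$$\mathbb E(|Z(x)|-t)_+\le2\lambda^{-1}e^{\lambda^2\tau^2-\lambda t-1}.$$
Take $\lambda=t/(2\tau^2)$ if $t\ge2\tau$, and $\lambda=1/\tau$ otherwise. □

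### A.3 One model: proof of Theorem 1.

Since $L(0)\le1$, it suffices to prove (5) with $L(g_0)$ in place of $A(S)$, for any $g_0\in S$ with $L(g_0)\le1$. Let $G=\{g\in S:L(g)\le2\}$. Pointwise,
$$|g-g_0|\le|\bar g-\bar g_0|+v(g)+v(g_0).\tag{10}$$
Moreover, by (2),
$$\int m|\bar g-\bar g_0|\,dQ+s\|v(g)\|+s\|v(g_0)\|\le L(g)+L(g_0).\tag{11}$$
In particular $\|g-g_0\|\le2+3/s\le5/s$ on $G$. By (9), Lemma 6 applies to $G$.

Let $\tilde g=\widehat f$ if $L(\widehat f)\le2$. Otherwise let $\tilde g$ be the point of the segment $[g_0,\widehat f]$ at which $L=2$. Then $\tilde g\in G$ and $L(\tilde g)=L(\widehat f)\wedge2$. By convexity, $R_n(\tilde g)\le R_n(g_0)$.

Functions in $S$ vanish where $p=0$, so $\mathbb E[R_n(g)-R_n(g_0)]=L(g)-L(g_0)$. Hence $L(\tilde g)-L(g_0)\le\nu(\tilde g)$. With $\Phi(g)=\theta(L(g)+L(g_0))$, Lemma 6 and (9) yield
$$(1-\theta)\mathbb EL(\tilde g)-(1+\theta)L(g_0)\le\mathbb E\sup_G\Big[2\int|Z||g-g_0|\,dQ-\Phi(g)\Big].\tag{12}$$

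Split $|Z|$ at the level $u=\theta s/2$. For the lower part, use (10), then $|\bar g-\bar g_0|\le2$ and (11):
$$\begin{aligned}2\int(|Z|\wedge u)|g-g_0|\,dQ&\le2\int|Z||\bar g-\bar g_0|\,dQ+\theta s\big(\|v(g)\|+\|v(g_0)\|\big)\\&\le\Phi(g)+4\int(|Z|-\theta m/2)_+\,dQ.\end{aligned}$$
For the upper part, (9) gives
$$2\int(|Z|-u)_+|g-g_0|\,dQ\le\frac{10K}s\int(|Z|-u)_+\,p\,dQ.$$
The two remaining integrals do not depend on $g$. Insert them in (12), and apply Fubini's theorem and Lemma 7. This gives (5). □

### A.4 Nested models: proof of Theorem 3.

Denote by $g_0$ the function $g$ in the statement. If $L(g_0)>1$ there is nothing to prove. Otherwise define $G\subset S_J$ and $\tilde g$ as above, starting from $\widehat f_\Omega$. Convexity of $R_n+\Omega$ gives
$$L(\tilde g)-L(g_0)\le\xi+\Omega(\tilde g-g_0)+\Omega(g_0)-\Omega(\tilde g),\qquad\xi=\sup_G[\nu(g)-\Omega(g-g_0)].\tag{13}$$

We first bound $\mathbb E\xi$. For $\Delta\in S_J$, let $\Delta_j$ be a best approximation of $\Delta$ in $S_j$. Then $\Delta$ is the sum of the functions $\Delta_j-\Delta_{j-1}\in S_j$, whose norms are at most $2e_{j-1}(\Delta)$. Let $Z_j$ and $\tau_j$ correspond to $S_j$, and put
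$$W_j=K_j\int(|Z_j|-t_j/4)_+\,p\,dQ.$$
By (9),
$$2\mathcal R(\Delta)\le\sum_j4e_{j-1}(\Delta)(t_j/4+W_j)\le\Omega(\Delta)+4\|\Delta\|\sum_jW_j.$$
Since $\tau_j\le t_j/16$ and $K_j\le n$, Lemma 7 gives $\mathbb EW_j\le2K_j\tau_jn^{-4}\le t_j/(8n^3)$. Lemma 6 now yields
$$\mathbb E\xi\le\frac{20}s\cdot\frac{T_J}{8n^3}\le n^{-3}.$$

Each $e_j$ is a seminorm dominated by $\|\cdot\|$, so
$$e_j(\tilde g-g_0)+e_j(g_0)-e_j(\tilde g)\le2\min\big(\|\tilde g-g_0\|,\,e_j(g_0)\big).$$
The penalty terms in (13) therefore total at most $2T_l\|\tilde g-g_0\|+2\sum_{j>l}t_je_{j-1}(g_0)$. Finally, (10), (11) and $4T_l\le s$ give
$$2T_l\|\tilde g-g_0\|\le\tfrac12\big(L(\tilde g)+L(g_0)\big)+\int(4T_l-m)_+\,dQ.$$
Substitute in (13), rearrange and take expectations. □

### A.5 A finite pool: proof of Corollary 1.

Condition on the labeled pool $(X_i',Y_i')_{i\le n'}$, and let $Q'$ be the uniform law on its points. Define $\mathcal E'$ and $L'$ as $\mathcal E$ and $L$, with marginal $Q'$ and the true function $\eta$. Put
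$$U=\sup_{g\in S}\Big|\frac1{n'}\sum_i\big(Y'_i-2\eta(X'_i)+1\big)\bar g(X'_i)\Big|,\qquad U'=\sup_{g\in S}|\mathcal E(g)-\mathcal E'(g)|.$$

In the absolute loss (1), the overshoot does not involve the label. Hence the conditional mean of $R_n(g)-R_n(g_0)$ differs from $L'(g)-L'(g_0)$ by at most $2U$.

Lemma 6 holds for any law of the labels, and (2) holds for $L'$. We may thus repeat Section A.3 conditionally, with $K=2D$, $s=1$ and $\theta=1/2$. The only change is an additional term $2U$ on the right of (12). This gives
$$\mathbb E[\mathcal E'(\widehat f)\mid\text{pool}]\le3\inf_SL'+16\tau\int e^{-m^2/(64\tau^2)}dQ'+80D\tau e^{-1/(64\tau^2)}+4U.$$

The class $\{\bar g:g\in S\}$ is bounded by $1$ and is VC-subgraph of index at most $D+2$. Symmetrization, contraction and the entropy integral give $\mathbb EU+\mathbb EU'\le C\sqrt{D/n'}$ [24, Sections 2.6 and 2.14]. To conclude, take expectations and use $\mathcal E\le\mathcal E'+U'$ and $\mathbb E\inf_SL'\le A(S)$. □

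## B Minimax bounds.

### B.1 Proof of Theorem 2.

We use a standard version of Assouad's argument.

**Lemma 8.** *Let $I_1,\dots,I_M$ be disjoint sets, each of mass $\delta/M$, and let $0<u\le1/2$. For $\sigma\in\{\pm1\}^M$, let $\eta=(1+\sigma_ju)/2$ on $I_j$, with $\eta$ fixed elsewhere. Suppose that, for every $\sigma$, a possibly sequential procedure observes on average at most $\bar n$ labels in $\bigcup_jI_j$. Then for some $\sigma$ its expected excess classification error is at least $\frac14\delta u\,e^{-3\bar nu^2/M}$.*

*Proof.* Let $N_j$ be the number of labels observed in $I_j$, and let $\sigma^j$ be $\sigma$ with coordinate $j$ reversed. By the chain rule, the Kullback divergence between the laws of the observations under $\sigma$ and $\sigma^j$ is
$$u\log\frac{1+u}{1-u}\,\mathbb E_\sigma N_j\le3u^2\,\mathbb E_\sigma N_j.$$
The Bretagnolle–Huber inequality [25] says that the two error probabilities of any randomized test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the prediction at a random point of $I_j$, average over $\sigma$ and $j$, and use Jensen's inequality. The average misclassified fraction of $\bigcup_jI_j$ is then at least $\frac14e^{-3\bar nu^2/M}$. □

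For Theorem 2, let $S$ be the space of all functions on $D$ points, and take $\bar n=n$.

For $q=\infty$, take $M=D$, $\delta=1$ and $u=h$.

For $q<\infty$, take $M=D-1$, $u=h\sqrt{M/n}$ and $\delta=(u/h)^q$. Give the remaining mass to the last point, where $\eta=3/4$. Condition (M) holds, and Lemma 8 gives the claim. □

### B.2 Proof of Theorem 4.

We use the Jackson kernel $F_N\in\mathcal T_N$ [26], tensorized if $d>1$. It is nonnegative, has integral $1$, and satisfies $\int|t|_\infty F_N(t)\,dt\le C/N$. By Jensen's inequality,
$$\|f^*-F_N*f^*\|\le2\int\omega(t)F_N(t)\,dt\le CN^{-a}.\tag{14}$$

*(i)* Let $s_0$ be the lower bound on $s$. Take the largest $N$ with $D\le\min(h,s_0)^2n/(128\log n)$. With $\theta=1/2$, both remainders in (5) are $O(1/n)$. By (2) and (14), $A(\mathcal T_N)\le C\rho^b$.

*(ii)* The $K_j$ grow geometrically. Hence $T_l\asymp t_l\asymp\sqrt{\rho K_l}$ for $l\ge1$, and $K_J\asymp1/\rho$. Let $g$ be a best $L_1$ approximation of $f^*$ in $S_J$. By (14), $L(g)\le C\rho^b$ and
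$$e_{j-1}(g)\le2e_{j-1}(f^*)\le CK_j^{-b}.$$
Up to a constant, the right side of (7) is therefore at most
$$\rho^b+\sqrt\rho\sum_{l<j\le J}K_j^{1/2-b}+T_l\,Q(m<4T_l).$$
The claim follows from these choices of $l$:

- If $q=\infty$, take the largest $l$ with $4T_l\le h$. Then $K_l\asymp1/\rho$, and the last term vanishes.
- If $q<\infty$ and $b\le1/2$, take $l=0$.
- If $q<\infty$ and $b>1/2$, take $K_l\asymp\rho^{-q/(2b+q)}$. The last two terms are then $O(\rho^r)$.

*(iii)* Suppose $\{f^*=-1\}$ is a union of at most $M\le w^{a-d}$ cubes of side $w$. Then
$$\omega(t)\le2dMw^{d-1}\min(|t|_\infty,w)\le2d|t|_\infty^a.$$
Both constructions below are of this type.

For the bound $\rho^b$, let $N=\lceil(10/(b\rho))^{1/d}\rceil$, $w=1/N$ and $M=\lfloor N^{d-a}\rfloor$. From the grid of $N^d$ cubes, form $M$ disjoint groups of $\lfloor N^a\rfloor$ cubes. Choose one cube uniformly and independently in each group. Set $\eta=1/4$ on the chosen cubes and $\eta=3/4$ elsewhere. Then $m=1/2$, so (M) holds.

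Fix the choices in all groups but one. The laws of the sample under two choices in that group have Kullback divergence $nw^d\log3\le0.11\,b\log n$. On the other hand, $\log\lfloor N^a\rfloor\sim b\log n$. By Fano's inequality, for large $n$ the chosen cube is misidentified with probability at least $1/2$.

A classifier that errs on mass less than $w^d$ within the group would identify that cube. Summing over the groups, the average excess error is at least $Mw^d/4\ge c\rho^b$.

The bound $n^{-r}$ needs a separate proof only when $b>1/2$ and $q<\infty$, in which case $d=1$. Put $w=n^{-q/(2a+q)}$ and $u=hn^{-a/(2a+q)}$. Apply Lemma 8 to $M=\lfloor w^{a-1}\rfloor$ intervals of length $w$, with $\eta=3/4$ elsewhere. Since $w^a/2\le\delta\le w^a=(u/h)^q$, condition (M) holds. With $\bar n=n\delta$ we have $\bar nu^2/M=h^2$. The excess error is thus at least $c\,w^au\ge c'n^{-r}$. □

## C The SVM: proof of Theorem 5.

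Put $\kappa=\min(h,s)$. By (2), $L(g)\ge\kappa\|g-f^*\|$.

For large $N$ we have
$$\sum_{|j|\le N}j^2|\beta_j|^2\le CN^{2-a},\qquad\sum_{|j|>N}|\beta_j|^2\ge cN^{-a}.\tag{15}$$
The first bound follows from (8) at $t=1/(2N)$. For the second, (8) shows that the tail is at least $\omega(t)-C\pi^2t^2N^{2-a}$. Take $t=\epsilon/N$ with a small fixed $\epsilon$, and use $a<2$.

The optimality condition of the SVM is
$$\widehat g_\Lambda=\frac1{2\Lambda n}\sum_i\alpha_iY_ik(\cdot,X_i),\qquad\alpha_i\in[0,1],\qquad\alpha_i=1\ \text{ if }\ Y_i\widehat g_\Lambda(X_i)<1.\tag{16}$$
For the lower bound, set $N=\lceil n^{2\gamma/(2\gamma+a)}\rceil$. We show that $\|\widehat g_\Lambda-f^*\|\ge cN^{-a}$ for all $\Lambda$, on an event that does not depend on $\Lambda$.

### C.1 Large $\Lambda$.

Let $V_N$ be the de la Vallée Poussin kernel [26]. Its $L_1$ norm is at most $3$. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $|j|\le N$, and vanish for $|j|\ge2N$.

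Put $\psi=f^*-V_N*f^*$. Since $V_N$ reproduces $\mathcal T_N$, (14) and (15) give
$$\|\psi\|_\infty\le4,\qquad\|\psi\|\le CN^{-a},\qquad\int f^*\psi\ge c_1N^{-a}.$$

Let $\phi(y)=\int k(x,y)\psi(x)\,dx$. It has no frequencies in $[-N,N]$, and $\phi^{(2\gamma)}=(-1)^\gamma\psi$. Any absolutely continuous $f$ without such frequencies satisfies
$$\|f\|=\|f-F_N*f\|\le C\|f'\|/N,$$
and the same holds in the supremum norm. Iterating $2\gamma$ times gives $\|\phi\|\le CN^{-2\gamma-a}$ and $\|\phi\|_\infty\le CN^{-2\gamma}$.

By Chebyshev's inequality, $\frac1n\sum_i|\phi(X_i)|\le C_1N^{-2\gamma-a}$ with probability $1-O(N^a/n)$, which tends to $1$. On this event, (16) gives
$$\Big|\int\widehat g_\Lambda\psi\Big|\le\frac{C_1N^{-2\gamma-a}}{2\Lambda}.$$
Put $\Lambda_0=(C_1/c_1)N^{-2\gamma}$. For all $\Lambda\ge\Lambda_0$,
$$4\|\widehat g_\Lambda-f^*\|\ge\int(f^*-\widehat g_\Lambda)\psi\ge c_1N^{-a}/2.$$

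### C.2 Small $\Lambda$.

Divide the circle into $n$ equal cells, and let $\sigma$ equal the majority value of $f^*$ on each cell. On a cell $I$, the integral of $|\sigma-f^*|$ is at most $2n$ times the area of $\{(x,x')\in I^2:f^*(x)\ne f^*(x')\}$. Therefore
$$\|\sigma-f^*\|\le2n\int_{-1/n}^{1/n}\omega(t)\,dt\le Cn^{-a}.$$

Call a cell *good* if it contains exactly one sample point, this point lies in its middle third, and its label is $-\sigma$. Each cell is good with probability at least $s/(3e)$. Changing one observation changes the number of good cells by at most $2$. By the bounded differences inequality, at least $sn/(6e)$ cells are good, with probability tending to $1$.

In the sense of distributions, $(-1)^\gamma\partial_x^{2\gamma}k(x,y)=\delta_y-1$. So by (16), on a good cell with sample point $X_i$, the function $\widehat g_\Lambda-\sigma$ consists of two polynomials of degree at most $2\gamma$, joined at $X_i$. Rescale the cell to length $1$. There are two cases.

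- If $Y_i\widehat g_\Lambda(X_i)\ge1$, the function has absolute value at least $2$ at the junction.
- Otherwise $\alpha_i=1$, and its derivative of order $2\gamma-1$ has a jump of size $1/(2\Lambda n^{2\gamma})$ there.

Both pieces have length between $1/3$ and $2/3$. On such an interval, the $L_1$ norm of a polynomial of degree at most $2\gamma$ controls its values and all its derivatives, with a constant depending only on $\gamma$. Summing over the good cells gives
$$\|\widehat g_\Lambda-f^*\|\ge c\min\Big(1,\frac1{\Lambda n^{2\gamma}}\Big)-Cn^{-a}.$$
For $\Lambda<\Lambda_0$ we have $1/(\Lambda n^{2\gamma})\ge c(N/n)^{2\gamma}\ge cN^{-a}$, while $n^{-a}=o(N^{-a})$. This completes the lower bound.

### C.3 The upper bound.

Let $B=\lfloor c_0n/\log n\rfloor$, with $c_0$ small. Now take
$$N=\lceil B^{2\gamma/(2\gamma+a)}\rceil,\qquad\Lambda=N^{-2\gamma},\qquad g_0=F_N*f^*.$$
By (14) and (15), $L(g_0)+\Lambda\|g_0\|_{\mathcal H}^2\le CN^{-a}$.

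The set $G=\{g:\Lambda\|g\|^2_{\mathcal H}\le1\}$ contains $\widehat g_\Lambda$, since $R_n(0)=1$. It contains $g_0$ for large $n$. For $g\in G$, the function $\Delta=g-g_0$ satisfies $\|\Delta\|_\infty\le Cn^\gamma$.

Let $Z$ correspond to $\mathcal T_B$. Let $\zeta$ be the part of $\frac1n\sum_i\varepsilon_ik(\cdot,X_i)$ with frequencies outside $[-B,B]$. Then
$$\mathcal R(\Delta)=\int Z\Delta+\langle\zeta,\Delta\rangle_{\mathcal H},\qquad\mathbb E\|\zeta\|_{\mathcal H}^2=\frac2n\sum_{j>B}(2\pi j)^{-2\gamma}\le B^{-2\gamma}.$$
Apply Lemma 6 with $\Phi(g)=\frac\kappa2\|\Delta\|+\frac\Lambda2\|\Delta\|_{\mathcal H}^2$, and then Lemma 7 with $t=\kappa/4$. For $c_0$ small enough,
$$\mathbb E\sup_G[\nu-\Phi]\le Cn^\gamma e^{-\kappa^2n/(64(2B+1))}+2(N/B)^{2\gamma}\le CN^{-a}.$$

By the definition of the SVM,
$$L(\widehat g_\Lambda)-L(g_0)\le\nu(\widehat g_\Lambda)+\Lambda\|g_0\|_{\mathcal H}^2-\Lambda\|\widehat g_\Lambda\|_{\mathcal H}^2.$$
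Also,
$$\Phi(\widehat g_\Lambda)\le\tfrac12\big(L(\widehat g_\Lambda)+L(g_0)\big)+\Lambda\|\widehat g_\Lambda\|_{\mathcal H}^2+\Lambda\|g_0\|_{\mathcal H}^2.$$
The last three displays give $\mathbb EL(\widehat g_\Lambda)\le CN^{-a}\le C\rho^{2\gamma a/(2\gamma+a)}$. □
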